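# Shannon entropy of the measurement record on a critical ground state: A lower bound on the effective boundary entropy and an example of its sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

The $g$-effective theorem of Patil and Ludwig states that the effective boundary entropy $s_{\rm eff}=\ln g_{\rm eff}$ of a weakly measured one-dimensional critical ground state decreases under renormalization group (RG) flow. We bound how far it can decrease. We assume that a Möbius invariant renormalized Shannon entropy exists, and that the record of a unit interval shares a bounded amount of information with the rest of the record. We also assume that the mutual information $\mathcal I(\eta)$ of the measured field on two intervals diverges at most logarithmically, with coefficient $\kappa$, as the cross ratio $\eta\to1$. We then prove that
$$s_{\rm eff}\ge-\mathcal I(1/2)-3.53\,\kappa$$
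at every scale. The right-hand side refers only to the *unmeasured* ground state, and the standard divergence of the vacuum mutual information gives $\kappa\le c/3$. The proof uses neither replicas nor the existence of an infrared fixed point. For a Luttinger liquid measured with a vertex operator of dimension $X\le1/8$, we verify all the assumptions and show that $-s_{\rm eff}$ and $\mathcal I(1/2)$ both equal $\frac12\ln(1/X)+O(1)$. In this family the bound is therefore attained up to an additive constant, and no bound in terms of the central charge alone exists.

## I. Introduction

Measuring a local operator everywhere on a one-dimensional critical ground state can change its long-distance properties, even when the measurement is weak [1,2]. Let the ground state be that of a conformal field theory (CFT) $S_*$ with central charge $c$, and let the measured field $\varphi$ have scaling dimension $X$. The problem is described by the limit $R\to1$ of the defect replica action
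$$
-\mathbb S=-\sum_{a=1}^R S_*^{(a)}+\Delta\int dx\sum_{a\ne b}\varphi^{(a)}(x,0)\,\varphi^{(b)}(x,0). \tag{1}
$$
The measurement is relevant when $y:=1-2X>0$. From the Shannon entropy $S(L)$ of the measurement record on a ring of length $L$ one forms
$$
\mathfrak s_{\rm eff}(L)=-(1-L\partial_L)S(L),\qquad s_{\rm eff}=\ln g_{\rm eff}=\mathfrak s_{\rm eff}(\infty). \tag{2}
$$
Patil and Ludwig [3] showed that $\mathfrak s_{\rm eff}(L)$ decreases from its ultraviolet value zero. They later extended this "$g_{\rm eff}$ theorem" to flows starting at nonzero measurement strength [4].

The theorem does not say how large the decrease can be, or whether it is finite. Values of $s_{\rm eff}$ are known from epsilon expansions [2], from numerics [5], and for particular projective measurements [6,7]. We know of no general lower bound.

For unitary boundary flows [8,9] the corresponding question was raised by Friedan and Konechny [10]. Bootstrap bounds exist under a gap condition [11]. The closest earlier result is the recent bound of Kusuki [12],
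$$
s_B\ge-I^{(3)}(1/2)-1.27\,c ,
$$
where $s_B$ is the boundary entropy and $I^{(3)}$ is the third Rényi mutual information of two intervals in the vacuum. The idea of controlling a boundary entropy by a two-interval mutual information is due to that work. Its proof rests on reflection positivity, which Eq. (1) lacks as $R\to1$. Applied at integer $R$, it bounds the replica boundary entropy $s(R)$ but says nothing about the slope $s_{\rm eff}=s'(1)$. In this paper we obtain a lower bound for the measurement problem by an information-theoretic argument.

We work directly with the measurement record, on the circle $x\in\mathbb R/\mathbb Z$. The operators $\varphi(x,0)$ commute, so the Born rule defines a real random field $\varphi(x)$. We take $0\le X<1/2$, so that $\varphi$ can be smeared with bounded functions. Conformal invariance means that $g'(x)^X\varphi(g(x))$ has the same law as $\varphi(x)$ for every Möbius map $g$ of the circle.

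A *profile* is a function $\lambda(x)\ge0$ of bounded variation. A weak measurement with this strength produces the record
$$
m_\lambda(x)=\sqrt{\lambda(x)}\,\varphi(x)+\xi(x), \tag{3}
$$
where $\xi$ is white noise independent of $\varphi$. A constant profile gives Eq. (1) with $\Delta=\lambda/2$. We measure lengths in units of the crossover length, so a ring of length $L$ corresponds to $\lambda=L^y$. For subsets of such a ring, $I(A:B)$ and $I(A:B|C)$ denote the mutual and conditional mutual information of their records.

Our bound involves the mutual information of the field itself on two disjoint arcs $A=[x_1,x_2]$ and $B=[x_3,x_4]$,
$$
\mathcal I(\eta):=I(\varphi|_A:\varphi|_B),\qquad \eta=\frac{d_{12}d_{34}}{d_{13}d_{24}},\qquad d_{ij}=|\sin\pi(x_i-x_j)|. \tag{4}
$$
We make the following assumptions.

**Assumptions**

1. *The renormalized Shannon entropy exists.* There is a real functional $F[\lambda]$, with $F[0]=0$, which has three properties.

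   (a) For records with independent noises, and profiles with $\mu\nu=0$,
   $$
   F[\lambda+\mu]+F[\lambda+\nu]-F[\lambda]-F[\lambda+\mu+\nu]=I(m_\mu:m_\nu|m_\lambda). \tag{5}
   $$
   (b) $F$ is invariant under $\lambda(x)\to g'(x)^y\lambda(g(x))$ for Möbius maps $g$.

   (c) $F[\lambda_n]\to F[\lambda]$ if $\lambda_n$ tends uniformly, with bounded total variation, to a constant $\lambda$.

   We set $S(L)=F[L^y]$.

2. *A unit interval carries bounded information.* If $G$ is an arc of unit length on a ring of length $L$, then $I(G:G^c)$ stays bounded as $L\to\infty$.

3. *The mutual information of the unmeasured state diverges at most logarithmically:*
   $$
   \kappa:=\limsup_{\eta\to1}\frac{\mathcal I(\eta)}{\ln[1/(1-\eta)]}<\infty. \tag{6}
   $$

Equation (5) is the chain rule for the Shannon entropy. Local counterterms cancel in it, so Assumption 1 plays the role of the renormalizability assumption of Ref. [3]. Assumption 2 is automatic on a lattice with finite-dimensional sites. In the continuum it follows from a short-distance condition given in App. A. We prove Assumptions 1 and 2 for the Ising spin field and for the examples of Sec. IV.

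For Assumption 3, monotonicity of relative entropy gives $\mathcal I\le I_{\rm vac}$, where $I_{\rm vac}$ is the von Neumann mutual information of the two arcs. The standard behavior $I_{\rm vac}\simeq\frac c3\ln\frac1{1-\eta}$ [13] then gives $\kappa\le c/3$. This behavior has been proved for free fermions [14] and, in its chiral form, for completely rational nets [15].

Our main result is that, under Assumptions 1–3 and for all $L$,
$$
\mathfrak s_{\rm eff}(L)\ \ge\ -\mathcal I(1/2)-2\kappa\ln(3+2\sqrt2). \tag{7}
$$
When $\kappa\le c/3$, this and the $g_{\rm eff}$ theorem confine the whole flow to the window
$$
-I_{\rm vac}(1/2)-1.18\,c\ \le\ \mathfrak s_{\rm eff}(L)\ \le\ 0 . \tag{8}
$$
The window is the same for every measured field that satisfies the assumptions.

Section II derives inequalities for a position-dependent measurement strength. Section III proves Eq. (7), and shows that the $\kappa$ term can be dropped if the entropy of an arc has the conformal form in the infrared. Section IV shows that the coefficient of $\mathcal I(1/2)$ cannot be improved.

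## II. Position-dependent measurement strength

This section uses only Assumption 1. Combining strong subadditivity with spacetime symmetry follows the entropic proofs of monotonicity theorems [16]. Möbius transformations of a defect coupling are used in Refs. [9,17].

Take $\lambda=\min(\lambda_1,\lambda_2)$, $\mu=\lambda_1-\lambda$ and $\nu=\lambda_2-\lambda$ in Eq. (5). Since conditional mutual information is non-negative,
$$
F[\lambda_1]+F[\lambda_2]\ \ge\ F[\max(\lambda_1,\lambda_2)]+F[\min(\lambda_1,\lambda_2)]. \tag{9}
$$
We call $\rho=\lambda^{1/y}$ the *density* of a profile. The length element $\rho\,dx$ is Möbius invariant. A profile with density $Lg'(x)$, for a Möbius map $g$, will be called *round*. It has total length $L$, and its entropy is $S(L)$ by Assumption 1(b).

### A. A rearrangement inequality

Let $\lambda$ be Lipschitz apart from finitely many jumps at rational points. We claim that
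$$
F[\lambda]\ \ge\ \int_0^1 S(\rho(x))\,dx. \tag{10}
$$

Choose $N$ such that all jumps lie at multiples of $1/N$. The $N$ rotated profiles $\lambda(x+j/N)$ all have entropy $F[\lambda]$. Sort their values at each $x$ to obtain profiles $\lambda_{(1)}\le\dots\le\lambda_{(N)}$. Sorting can be done by a fixed sequence of steps, each replacing a pair by its minimum and maximum. Equation (9) therefore gives
$$
F[\lambda]\ \ge\ \frac1N\sum_jF[\lambda_{(j)}]. \tag{11}
$$

Each $\lambda_{(j)}$ has period $1/N$, and on $(0,1/N)$ it obeys the same Lipschitz bound as $\lambda$. Its oscillation is thus $O(1/N)$ and its total variation is $O(1)$. By Assumption 1(c) and compactness of the range of values, $F[\lambda_{(j)}]$ differs from the entropy of the constant profile $\lambda_{(j)}(1/2N)$ by $o(1)$, uniformly in $j$.

These constants are the values of $\lambda$ at the midpoints of the $N$ cells. The right-hand side of Eq. (11) is hence a Riemann sum for the integral in Eq. (10), up to $o(1)$. Letting $N\to\infty$ proves the claim.

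### B. Concavity

We will need the $g_{\rm eff}$ theorem [3] under the present assumptions. For a round profile, Eq. (10) reads
$$
S(L)\ \ge\ \int_0^1S(Lg'(x))\,dx,\qquad \int_0^1g'(x)\,dx=1. \tag{12}
$$
Suppose the continuous function $S$ were not concave. After subtracting an affine function, it would vanish at the ends of some interval and have a negative minimum inside. Let $L$ be the largest minimizer, and let $g$ be close to the identity but not a rotation. Then $Lg'$ stays in the interval and exceeds $L$ on a set of positive measure, which contradicts Eq. (12).

Thus $S$ is concave, with $S(0)=0$. Writing $S'$ for the right derivative, the function
$$
\gamma(L):=-\mathfrak s_{\rm eff}(L)=S(L)-LS'(L) \tag{13}
$$
is non-negative and non-decreasing.

The same argument applies, with either sign, to the difference of two functionals obeying Assumption 1. That difference contributes to $S$ a term linear in $L$. Hence $\gamma$ does not depend on the choice of $F$.

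### C. The entropy of an arc

Let $h(q,L)=F[L^y1_{[0,q]}]$ be the entropy of an arc covering a fraction $q$ of the ring, and put
$$
u(q,L)=h(q,L)-qS(L). \tag{14}
$$
Fix an arc $J$. Consider a smooth path of round profiles along which the density is pointwise non-decreasing on $J$. We parametrize the path by the fraction $q$ of the total length $L_q$ that lies in $J$. Let it run from $q_0$ to $q_*$, both rational, with $L_q$ piecewise strictly monotonic. We claim that
$$
u(q_*,L_{q_*})-u(q_0,L_{q_0})\ \ge\ -\int_{q_0}^{q_*}\gamma(L_q)\,dq. \tag{15}
$$

Divide the path at rational points $q_i$. Denote the profiles there by $\lambda_i$, their total lengths by $L_i$, and the lengths of $J$ by $\ell_i=q_iL_i$. Let $\tilde\lambda_i$ equal $\lambda_{i+1}$ on $J$ and $\lambda_i$ elsewhere. Equation (9), applied to $\lambda_{i+1}1_J$ and $\lambda_i$, gives
$$
F[\lambda_{i+1}1_J]-F[\lambda_i1_J]\ \ge\ F[\tilde\lambda_i]-S(L_i). \tag{16}
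$$
Use a Möbius map to make $\lambda_i$ constant and $J=[0,q_i]$. On $J$ the density of $\tilde\lambda_i$ is then $L_ir_i(x)$, where $r_i=\rho_{i+1}/\rho_i\ge1$. By Eq. (10) and concavity,
$$
F[\tilde\lambda_i]-S(L_i)\ \ge\ \int_0^{q_i}\!\big[S(L_ir_i)-S(L_i)\big]dx\ \ge\ S'\big(L_i\max_J r_i\big)\,(\ell_{i+1}-\ell_i). \tag{17}
$$
Now sum over $i$ and refine the partition. The $r_i$ tend to $1$ uniformly, and $S'$ is monotonic, so the sums converge:
$$
h(q_*,L_{q_*})-h(q_0,L_{q_0})\ \ge\ \int S'(L_q)\,d(qL_q). \tag{18}
$$
Since $S'\,d(qL)=d(qS)-\gamma\,dq$, this is Eq. (15).

## III. The lower bound on $g_{\rm eff}$

### A. A four-arc inequality

Divide the ring into four equal arcs $1,2,3,4$, in cyclic order. Define
$$
\Gamma(L):=I(1:3)-I(2:4|1\cup3), \tag{19}
$$
$$
T(L):=I(1\cup2:3\cup4)+2I(1:2)\ \ge 0. \tag{20}
$$
As in the combinations used for topological entanglement entropy [18], extensive terms cancel. Equation (5) gives $\Gamma=2h(\frac14,L)-2h(\frac34,L)+S$ and $T=4h(\frac14,L)-S$. Equivalently,
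$$
\Gamma(L)=2u(\tfrac14,L)-2u(\tfrac34,L),\qquad T(L)=4u(\tfrac14,L). \tag{21}
$$

We compare the two arcs in $\Gamma$ using Eq. (15). In the coordinate $t=\tan\pi x$, a constant profile has length element $L\,dt/[\pi(1+t^2)]$, and rescalings of $t$ are Möbius maps. Hence $dt/(a_0+a_1t^2)$ is round for all $a_0,a_1>0$. For $J=\{|t|\le1\}$, its total length and the fraction lying in $J$ are given by
$$
L_q=\frac{\pi}{\sqrt{a_0a_1}},\qquad \tan\frac{\pi q}2=\sqrt{\frac{a_1}{a_0}}. \tag{22}
$$

*(i) Fixed density at the center of $J$.* Keep $a_0$ fixed and lower $a_1$, so that the density increases. Let $q$ go from $3/4$ to $1/4$. Then $L_q\propto\cot(\pi q/2)$ grows from $L$ to $bL$, where
$$
b=\frac{\tan(3\pi/8)}{\tan(\pi/8)}=3+2\sqrt2 .
$$
Along this path $\gamma(L_q)\ge\gamma(L)$, so Eq. (15) gives
$$
u(\tfrac14,bL)-u(\tfrac34,L)\ \ge\ \tfrac12\gamma(L). \tag{23}
$$

*(ii) Fixed density at the ends of $J$.* Keep $a_0+a_1$ fixed and raise $a_1$, so that the density increases on $J$. Let $q$ go from $1/4$ to $3/4$. Then $L_q\propto1/\sin\pi q$ equals $L$ at both ends of the path and is smaller in between. Hence
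$$
u(\tfrac34,L)-u(\tfrac14,L)\ \ge\ -\tfrac12\gamma(L). \tag{24}
$$

Combining Eqs. (21), (23) and (24), we obtain under Assumption 1 alone, for every $L$,
$$
\boxed{\ \Gamma(L)\ \le\ -\mathfrak s_{\rm eff}(L)\ \le\ \Gamma(L)+\tfrac12\big[T(bL)-T(L)\big].\ } \tag{25}
$$

### B. Bounds from the unmeasured state

The records of two disjoint arcs are obtained from the field on those arcs by adding independent noises. The data processing inequality therefore gives $I(A:B)\le\mathcal I(\eta)$. Arcs $1$ and $3$ have $\eta=1/2$, so
$$
\Gamma(L)\ \le\ I(1:3)\ \le\ \mathcal I(1/2). \tag{26}
$$

The arcs appearing in $T$ touch, and we separate them by removing unit intervals. For disjoint $A,B$ and an arc $G\subset A$, the chain rule gives
$$
I(A:B)=I(A\setminus G:B)+I(G:B\,|\,A\setminus G)\ \le\ I(A\setminus G:B)+I(G:G^c). \tag{27}
$$
By Assumption 2, removing an arc of unit length costs $O(1)$.

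We have $1-\eta=d_{23}d_{14}/(d_{13}d_{24})$. For $I(1:2)$ we remove one unit arc, which leaves $1-\eta$ of order $L^{-1}$. For $I(1\cup2:3\cup4)$ we remove two, which leaves $1-\eta$ of order $L^{-2}$. Assumption 3 then yields
$$
T(L)\ \le\ \big(4\kappa+o(1)\big)\ln L\qquad(L\to\infty). \tag{28}
$$

### C. The bound

Apply the upper inequality of Eq. (25) at the lengths $L,bL,\dots,b^{n-1}L$ and add the results. The terms in $T$ telescope. Using the monotonicity of $\gamma$, Eq. (26) and $T\ge0$, we find
$$
n\,\gamma(L)\ \le\ n\,\mathcal I(1/2)+\tfrac12T(b^nL). \tag{29}
$$
Divide by $n$, let $n\to\infty$, and use Eq. (28). Under Assumptions 1–3, and for every $L$, this gives
$$
\boxed{\ \mathfrak s_{\rm eff}(L)\ \ge\ -\mathcal I(1/2)-2\kappa\ln(3+2\sqrt2).\ } \tag{30}
$$
Since $2\ln(3+2\sqrt2)=3.525\ldots$, Eq. (8) follows when $\kappa\le c/3$.

In particular, the limit $s_{\rm eff}$ is finite and $g_{\rm eff}>0$. Moreover, $(S/L)'=-\gamma/L^2$ is integrable at infinity, so $S/L$ has a finite limit $\alpha$. Then $S(L)-\alpha L=L\int_L^\infty\gamma(\ell)\,\ell^{-2}d\ell$, which tends to $\gamma(\infty)$. Thus
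$$
S(L)=\alpha L-s_{\rm eff}+o(1). \tag{31}
$$
This finite-size form is usually inferred from an infrared fixed point. Here it follows from Assumptions 1–3.

### D. Conformal infrared behavior

Suppose that, in addition to Eq. (31), the entropy of an arc takes the form expected at a conformal defect [19],
$$
h(q,L)=\alpha qL+a\ln(L\sin\pi q)+\text{const}+o(1). \tag{32}
$$
This is an extra hypothesis, which we use only in this subsection. The logarithms at $q=1/4$ and $q=3/4$ are equal, so they cancel in $\Gamma$. We obtain
$$
s_{\rm eff}=\lim_{L\to\infty}\big[I(2:4|1\cup3)-I(1:3)\big]\ \ge\ -\mathcal I(1/2). \tag{33}
$$
No term proportional to $c$ remains. In the unitary bound of Ref. [12], such a term is needed even for conformal boundaries.

The equality in Eq. (33) uses only the chain rule and Eqs. (31) and (32). It therefore holds for any on-site lattice measurement with these asymptotics, including a projective one. In that setting $I(1:3)$ is at most the von Neumann mutual information of two opposite quarters of the chain.

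## IV. Sharpness of the bound

### A. Fields of dimension zero

Let $X=0$, so that $\varphi$ is a random constant. Assumptions 1 and 2 hold by App. A, with $S(L)=I(\varphi:m)-\frac12L\langle\varphi^2\rangle$.

Suppose $\varphi$ takes finitely many values and has entropy $H$, as in a cat state. Then $I(\varphi:m)\to H$, so $s_{\rm eff}=-H$. Also $\mathcal I=H$ and $\kappa=0$. Hence Eq. (30) becomes an equality as $L\to\infty$.

If instead $\varphi$ is a standard Gaussian, then $I(\varphi:m)=\frac12\ln(1+L)$ and $\mathfrak s_{\rm eff}(L)\to-\infty$. Here $\mathcal I=\infty$, so Assumption 3 cannot simply be omitted.

### B. The Luttinger liquid

We now turn to a critical ground state with a unique vacuum, the compact boson with $c=1$. Its field on the time slice is $\Theta+\beta\psi(x)$ modulo $2\pi$. Here $\Theta$ is uniform on $[0,2\pi)$ and
$$
\psi(x)=\sum_{k\ge1}k^{-1/2}\big(A_k\cos2\pi kx+B_k\sin2\pi kx\big), \tag{34}
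$$
with $A_k,B_k$ standard Gaussians and all variables independent. The covariance of $\psi$ is $-\ln|2\sin\pi(x-x')|$. We measure the vertex operator
$$
\varphi=\,:\!\cos(\Theta+\beta\psi)\!:\,,\qquad X=\beta^2/2. \tag{35}
$$
This is the measured Luttinger liquid of Refs. [1,20]. The field in Eq. (35) is the real part of an imaginary multiplicative chaos. Fourier truncation and local smoothing of $\psi$ define the same limit [21].

We will prove that Assumptions 1–3 hold for $0<X\le1/8$, with $\kappa\le1/3$, and that
$$
\boxed{\ -s_{\rm eff}=\tfrac12\ln\tfrac1X+O(1),\qquad \mathcal I(1/2)=\tfrac12\ln\tfrac1X+O(1).\ } \tag{36}
$$
Here and below, $C$ and $O(1)$ denote quantities bounded independently of $X$.

Let $P_\lambda$ be the law of the record and $D[\lambda]=D(P_\lambda\Vert P_0)$ its relative entropy with respect to white noise. Appendix B shows that $D[L^y]=O(L)$. By App. A, Assumptions 1 and 2 then hold with $F=-D$. Appendix C shows that
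$$
\kappa\le\tfrac13,\qquad \mathcal I(1/2)\le\tfrac12\ln\tfrac1X+C. \tag{37}
$$
In view of Eq. (30), both statements in Eq. (36) follow once we show that $\gamma(\infty)\ge\frac12\ln\frac1X-C$.

*(i) Reduction to the zero mode.* For constant $\lambda$, define
$$
Z=\int m_\lambda\,dx=\sqrt\lambda\,{\rm Re}(e^{i\Theta}V)+\int\xi\,dx,\qquad V=\int:\!e^{i\beta\psi}\!:dx .
$$
Let $D_Z$ be the relative entropy of $Z$ with respect to a standard Gaussian. Let $Q_\lambda$ be the law of the record when $\varphi$ is replaced by the constant $\cos\Theta$.

Under both $Q_\lambda$ and $P_0$, the nonzero Fourier modes are white noise independent of $Z$. The chain rule for relative entropy therefore gives
$$
0\ \le\ D[\lambda]-D_Z\ \le\ D(P_\lambda\Vert Q_\lambda). \tag{38}
$$
Appendix B shows that the right-hand side is at most $\ln2$ for $\lambda\le\epsilon/X$, where $\epsilon>0$ is an absolute constant.

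*(ii) Entropy of the zero mode.* We have
$$
\mathbb E|V-1|^2=\int_0^1\big(|2\sin\pi x|^{-2X}-1\big)dx=O(X).
$$
Put $v=\frac12\mathbb E|V|^2=O(1)$, and let $\mathsf h$ denote differential entropy. Then
$$
D_Z=\tfrac12\lambda v+\tfrac12\ln(2\pi e)-\mathsf h(Z). \tag{39}
$$
For $\lambda\ge1$, the variance of $Z$ gives $\mathsf h(Z)\le\frac12\ln\lambda+C$.

For a lower bound, condition on $\psi$. Then $Z$ is the sum of a standard Gaussian and an independent variable distributed as $\sqrt\lambda|V|\cos\Theta$. Its entropy is at least that of either summand. The first has positive entropy, and the second has entropy $\ln(\pi\sqrt\lambda|V|/2)$. Since $|V|\ge1/2$ with probability $1-O(X)$,
$$
\mathsf h(Z)\ \ge\ \big(1-O(X)\big)\tfrac12\ln\lambda-C.
$$
Combining these bounds with Eq. (38) gives
$$
S(L)=-\tfrac12vL^y+\tfrac12\ln L^y+O(1),\qquad 1\le L^y\le\epsilon/X. \tag{40}
$$

*(iii) Conclusion.* We may assume $X\le\epsilon/2$, since otherwise $\gamma\ge0$ suffices. Choose $L^y=\epsilon/(2X)$, so that Eq. (40) applies at both $L$ and $2L$. Concavity gives $LS'(2L)\le S(2L)-S(L)$. Hence
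$$
\gamma(\infty)\ \ge\ \gamma(2L)\ \ge\ 2S(L)-S(2L)=-\tfrac12v(2-2^y)L^y+\tfrac12\ln L^y+O(1). \tag{41}
$$
Because $2-2^y=O(X)$, the first term on the right is $O(1)$. This proves Eq. (36).

Consequently, no bound of the form $s_{\rm eff}\ge-\theta\,\mathcal I(1/2)-f(c)$ holds with $\theta<1$, whatever the function $f$. The case $\theta=0$ excludes any bound in terms of $c$ alone.

The leading term of Eq. (36) agrees with the field-theory value for projective measurements [6]. The replica calculation of Ref. [13] gives the same leading term for $I_{\rm vac}$. If that calculation is accepted, Eq. (8) is also attained up to $O(1)$ in this family.

## V. Discussion and Outlook

Under Assumptions 1–3, the decrease permitted by the $g_{\rm eff}$ theorem is finite, and it is limited by correlations already present in the unmeasured state. The Luttinger liquid exhausts this limit up to an additive constant. The proof uses only the law of $\varphi$ on a circle. Under the same assumptions it therefore also covers Bayesian measurements along a circle in a classical critical ensemble, whether or not that ensemble is reflection positive.

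Three questions remain open. First, we do not know whether the $\kappa$ term in Eq. (30) is ever needed. By Sec. III D, an example would have to violate Eq. (32). Second, for $X\ge1/4$ the entropy requires counterterms nonlinear in $\lambda$. Assumption 1 allows for these, but we have not constructed $F$ in that range. Third, we have no analogous lower bound for the bulk effective central charge of Ref. [3]. It would be interesting to decide whether $c_{\rm eff}\ge0$ for every weakly monitored unitary CFT.

## Appendix A: Sufficient conditions for Assumptions 1 and 2

### 1. A short-distance condition

For $L\ge2$, a rescaling of $t=\tan\pi x$ maps the unit arc $G$ onto the half circle $J=\{|t|\le1\}$. The transformed profile is bounded on $J$ by a constant $\lambda_0$ independent of $L$. Data processing gives
$$
I(G:G^c)\ \le\ I\big(m_{\lambda_01_J}:\varphi|_{J^c}\big). \tag{A1}
$$
Assumption 2 holds whenever this single number is finite.

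### 2. Finite relative entropy

Suppose that $D[L^y]\le CL$ for $L\ge1$. We show that $F=-D$ satisfies Assumptions 1 and 2. With a lattice cutoff, $-D$ differs from the Shannon entropy only by the entropy of the noise and the local term $\frac12\int\lambda\langle\varphi^2\rangle$.

A weaker record can be simulated from a stronger one by adding noise. Hence $D$ is non-decreasing in $\lambda$, and finite on all profiles.

A pointwise rotation turns several records with independent noises into one record with the summed profile, together with pure noise. Their joint relative entropy is therefore $D$ of the summed profile. The chain rule now gives Eq. (5), even without the restriction $\mu\nu=0$. In particular,
$$
D[\lambda+\mu]-D[\lambda]\ \text{ is non-decreasing in }\lambda. \tag{A2}
$$

The map $m\to\sqrt{g'}\,m\circ g$ preserves white noise and transforms the profile as in Assumption 1(b). This proves (b).

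On constant profiles, $D$ is monotonic and, by Eq. (A2), midpoint convex. It is therefore continuous on $[0,\infty)$. Squeezing $\lambda_n$ between two constants proves (c).

Finally, let $\lambda=L^y$. Then
$$
I(G:G^c)\le D[\lambda]-D[\lambda1_{G^c}]\le D[\lambda+\lambda1_G]-D[\lambda]\le\frac{D[2\lambda]}{\lfloor L\rfloor}=O(1). \tag{A3}
$$
The second step is Eq. (A2). For the third, add $\lfloor L\rfloor$ disjoint translates of $\lambda1_G$ to $\lambda$ one at a time, and use Eq. (A2) and monotonicity. This proves Assumption 2.

### 3. The two-replica bound

Let $P$ be the law of $\sqrt\lambda\,\chi+\xi$ for a random signal $\chi\in L^2$, and let $\chi'$ be an independent copy of $\chi$. Jensen's inequality and a Gaussian integral give
$$
D(P\Vert P_0)\ \le\ \ln\mathbb E_{P_0}\Big(\frac{dP}{dP_0}\Big)^2=\ln\mathbb E\,e^{\lambda\int\chi\chi'}. \tag{A4}
$$
Relative entropy is lower semicontinuous. For a distribution-valued signal it therefore suffices to bound the right-hand side uniformly along a sequence of cutoffs.

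## Appendix B: Exponential moments of vertex operators

### 1. Two estimates

We use a martingale decomposition over scales, as in Ref. [22]. Let the coefficients $A_k,B_k$ with $2^{j-1}\le k<2^j$ grow as Brownian motions during the time interval $[j-1,j]$. The resulting field $\psi_\tau$ has variance $v_\tau\le1+j\ln2$ for $\tau\le j$. For $\omega^2\le1/2$ and real $a$, define the martingale
$$
N_\tau(a,\omega;\psi)=e^{\omega^2v_\tau/2}\int\cos(a+\omega\psi_\tau)\,dx-\cos a. \tag{B1}
$$
We claim that there are absolute constants $C,c_0>0$ such that, for every cutoff $n$,
$$
\ln\mathbb E\,e^{sN_n}\le C\big(1+|s|^{1/(1-\omega^2/2)}\big)\quad\text{for all real }s, \tag{B2}
$$
$$
\mathbb E\,e^{sN_n}\le2\quad\text{if }|s|\,\omega^2\le c_0. \tag{B3}
$$

Since $\psi_\tau$ has no zero mode, Itô's formula gives
$$
dN=-\omega e^{\omega^2v_\tau/2}\int f\,d\psi_\tau\,dx,\qquad f=\sin(a+\omega\psi_\tau)-\sin a .
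$$
Here $|f|\le\min(2,|\omega\psi_\tau|)$. By Bessel's inequality, the quadratic variation satisfies, for $\tau\in[j-1,j]$,
$$
\frac{d\langle N\rangle}{d\tau}\ \le\ 2\omega^2\,2^{-(1-\omega^2)j}\min\big(4,\ \omega^2\Vert\psi_\tau\Vert_2^2\big). \tag{B4}
$$

To prove Eq. (B2), let $M=2^{j_0}$. Up to time $j_0$ we have $|N_\tau|\le3M^{\omega^2/2}$. The quadratic variation accumulated after time $j_0$ is at most $CM^{\omega^2-1}$. Hence
$$
\ln\mathbb E\,e^{sN_n}\le3|s|M^{\omega^2/2}+Cs^2M^{\omega^2-1}.
$$
Choosing $M$ within a factor of two of $\max(1,|s|^{1/(1-\omega^2/2)})$ gives Eq. (B2).

To prove Eq. (B3), note that $e^{2sN-2s^2\langle N\rangle}$ has mean at most one. The Cauchy–Schwarz inequality then gives
$$
\mathbb E\,e^{sN_n}\le\big(\mathbb E\,e^{2s^2\langle N\rangle_n}\big)^{1/2}.
$$
By Eq. (B4), $\langle N\rangle_n\le2\omega^4\mathcal Q$, where
$$
\mathcal Q=\sum_{j\ge1}2^{-j/2}\int_{j-1}^j\Vert\psi_\tau\Vert_2^2\,d\tau .
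$$
The mean $\bar{\mathcal Q}$ of $\mathcal Q$ is finite, and $\mathcal Q/\bar{\mathcal Q}$ is a weighted average of squares of standard Gaussians. Jensen's inequality gives $\mathbb E\,e^{\mathcal Q/(4\bar{\mathcal Q})}\le\sqrt2$. Equation (B3) follows with $c_0=1/(4\bar{\mathcal Q}^{1/2})$.

### 2. The Luttinger liquid

Let $\varphi_n=e^{\beta^2v_n/2}\cos(\Theta+\beta\psi_n)$. For an independent copy $\psi'$, put $\psi^\pm=(\psi\pm\psi')/\sqrt2$. Then
$$
\int\varphi_n\varphi_n'=\cos\Theta\cos\Theta'+\tfrac12\sum_\pm N_n(\Theta\pm\Theta',\sqrt2\beta;\psi^\pm). \tag{B5}
$$
Here $\omega^2=4X\le1/2$ and $1-\omega^2/2=y$. Equations (A4) and (B2) give $D[\lambda]\le\lambda+C(1+\lambda^{1/y})$, that is, $D[L^y]=O(L)$.

To bound $D(P_\lambda\Vert Q_\lambda)$, condition on $\Theta$. By joint convexity this can only increase the relative entropy. After shifting the record by $\sqrt\lambda\cos\Theta$, we apply Eq. (A4) to $\chi_n=\varphi_n-\cos\Theta$, with $\Theta'=\Theta$. We have
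$$
\int\chi_n\chi_n'=\tfrac12\sum_\pm N_n(\Theta\pm\Theta,\sqrt2\beta;\psi^\pm)-\cos\Theta\,\big[N_n(\Theta,\beta;\psi)+N_n(\Theta,\beta;\psi')\big]. \tag{B6}
$$
Apply Hölder's inequality with exponent four to the four terms. In each resulting factor $|s|\omega^2\le8\lambda X$. Equation (B3) gives $D(P_\lambda\Vert Q_\lambda)\le\ln2$ for $\lambda\le\epsilon/X$, with $\epsilon=c_0/8$.

### 3. The Ising spin field

Apply Eq. (A4) to Fourier truncations of $\varphi$ and expand the exponential. Truncation reduces $L^2$ norms, so
$$
D[\lambda]\le\ln\sum_n\frac{\lambda^n}{n!}\int\langle\varphi(x_1)\cdots\varphi(x_n)\rangle^2\,d^nx. \tag{B7}
$$
For the Ising spin field, the squared correlators are the correlators of $\sqrt2:\!\cos(\Theta+\omega\psi)\!:$ with $\omega^2=1/2$ [23]. Equation (B2) gives $D[\lambda]\le C(1+\lambda^{4/3})$. Since $y=3/4$, this is $O(L)$, and Assumptions 1 and 2 hold.

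## Appendix C: Mutual information of the compact boson

By Möbius invariance we may take two equal arcs $A,B$ separated by two gaps of size $\delta\le1/4$. Then $1-\eta=\sin^2\pi\delta$.

Let $j_A$ be the restriction of $\partial_x\psi$ to $A$. Let $U_A=\Theta+\beta\int f_A\psi$ modulo $2\pi$, where $f_A$ is smooth, supported in $A$, and has unit integral. Define $j_B$ and $U_B$ in the same way. The field $\varphi|_A$ is a function of $(j_A,U_A)$, and likewise for $B$. Each of $U_A,U_B$, taken alone, is uniform and independent of $\psi$. The chain rule gives
$$
\mathcal I(\eta)\ \le\ I(j_A:j_B)+I(U_A:U_B|j_A,j_B). \tag{C1}
$$

Up to normalization, $\partial_x\psi$ has the law of the equal-time charge density of a massless Dirac fermion. The vacuum mutual information of two intervals for one chiral complex fermion is $\frac16\ln\frac1{1-\eta}$ (Ref. [14], Theorem 3.18). There are two chiralities, so monotonicity of relative entropy gives
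$$
I(j_A:j_B)\ \le\ \tfrac13\ln\frac1{1-\eta}. \tag{C2}
$$

The second term of Eq. (C1) equals $\ln2\pi-\mathsf h(U_A-U_B|j_A,j_B)$. Given $j_A$ and $j_B$, the variable $\int(f_A-f_B)\psi$ is Gaussian with some variance $\sigma^2$. The conditional density of $U_A-U_B$ is a wrapped Gaussian, bounded by $\frac1{2\pi}+\frac1{\sqrt{2\pi}\beta\sigma}$. Therefore
$$
I(U_A:U_B|j_A,j_B)\ \le\ \ln\Big(1+\frac{\sqrt{2\pi}}{\beta\sigma}\Big). \tag{C3}
$$

To bound $\sigma$ from below, let $w$ equal $1$ on $A$, equal $0$ on $B$, and be linear in the gaps. Its cosine and sine coefficients $w_k^c,w_k^s$ are bounded by $C\min(k^{-1},\delta^{-1}k^{-2})$. The Gaussian variable
$$
W=\sum_{k\ge1}k^{1/2}\big(w_k^cA_k+w_k^sB_k\big)
$$
thus has variance at most $C\ln(1/\delta)$.

Its covariance with $\psi(x)$ is $w(x)-\int w$. Hence $W$ is independent of $(j_A,j_B)$ and has covariance $1$ with $\int(f_A-f_B)\psi$. The Cauchy–Schwarz inequality gives $\sigma^2\ge1/\mathbb EW^2$. Altogether,
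$$
\mathcal I(\eta)\ \le\ \tfrac13\ln\frac1{1-\eta}+\ln\Big(1+C\sqrt{\ln(1/\delta)/X}\Big). \tag{C4}
$$
Letting $\delta\to0$ at fixed $X$ gives $\kappa\le1/3$. Setting $\delta=1/4$ gives $\mathcal I(1/2)\le\frac12\ln\frac1X+C$. This proves Eq. (37).
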